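# THREE HADAMARD ROUNDS AND THE $d^{3/8}$ BARRIER: SHARP RELATIVE ERROR IN THE TAILS OF ROTATED COORDINATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Calibration-free quantizers apply a few rounds of the randomized Hadamard transform and then trust a fixed model of the rotated coordinates. The convergence results behind this practice bound an additive error, which says nothing about rare symbols. We study the *relative* error, over all inputs, between the probability that a coordinate exceeds $t$ standard deviations after $R$ rounds and the same probability after a uniformly random rotation of $\mathbb R^d$. After two rounds this error has exact order $t/\sqrt d+t^4/d$. After three it has exact order $t/d+t^8/d^3$, so the third round extends the reliable range from $d^{1/4}$ to $d^{3/8}$. No fixed number of rounds improves the exponent $3/8$. For $R\ge4$ the range ends at $(\kappa_Rd^{3/2})^{1/4}$, where $\kappa_R$ has order $R$, and $\kappa_R/R\to6\log2$ when $d$ runs through powers of four. As a corollary, three rounds bring the distribution function of every coordinate of every input within $C(1+|t|)^3e^{-t^2/2}/d$ of the Gaussian one.

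## 1 INTRODUCTION

A quantizer whose code is fixed in advance is only as reliable as its model of the data. HybridQuant (Anonymous, 2026) makes the data fit a Gaussian model with three randomized Hadamard rounds, and supports this choice with its Theorem 4.1. That theorem gives Kolmogorov distance $O(d^{-1/2})$ for every input after two rounds. For three rounds it sketches a bound $O(\log d/d)$ when the input is a single spike. Removing the logarithm and treating general inputs are left open.

**The gap.** Even an additive error of $1/d$ is uninformative beyond about $\sqrt{2\log d}$ standard deviations. Code lengths and outlier budgets depend on ratios of probabilities, including very small ones. We therefore ask how far into the tail $R$ rounds get these ratios right. Our reference is a uniformly random rotation, which the rounds are meant to replace. Its own tails stop being Gaussian at $d^{1/4}$.

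**A gain and a barrier.** The third round enlarges the range by a power of $d$, and later rounds change only a constant. The obstruction is a vector spread evenly over a subspace of about $\sqrt d$ indices. It keeps this form with probability about $2^{-\sqrt d}$ per round, and can then raise the tail at $t$ by a factor of about $\exp(t^4/6d)$. We prove that, for large $R$ and $d$ a power of four, no input does asymptotically worse.

**Contributions.**

- **Exact orders** (Theorem 4.1(a,b)): matching upper and lower bounds on the worst relative error after two and three rounds.
- **The limit of further rounds** (Theorem 4.1(c)): the range for every fixed $R$, with its sharp constant as $R$ grows.
- **Gaussian approximation** (Corollary 4.2): a non-uniform bound of order $1/d$ for all inputs, which contains both statements left open by HybridQuant.

Table 1: Range of $t$ in which the worst relative error tends to zero. All entries are proved.

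| Rounds | Range | Input that limits it | Evidence |
|---|---|---|---|
| $2$ | $o(d^{1/4})$ | one spike | Theorem 4.1(a) |
| $3$ | $o(d^{3/8})$ | two equal spikes | Theorem 4.1(b) |
| fixed $R\ge4$ | up to order $R^{1/4}d^{3/8}$ | subspace indicator | Theorem 4.1(c) |

## 2 RELATED WORK

**Repeated Hadamard rounds.** Besides HybridQuant, the closest results are those of Ben-Basat et al. (2026) and Zilca & Mendelson (2026). The former prove Kolmogorov distance at most $1.28/\sqrt d$ after two rounds, and use a third round to decorrelate blocks. The latter compare two rounds with a uniform rotation and give a lower bound of order $d^{-1/2}$. These bounds are additive. Sun & Xu (2026) separate two rounds from three for dimension reduction.

**Sums of random signs.** Klartag & Sodin (2012) obtain Kolmogorov distance $O(1/d)$ for typical weights on the sphere. Bentkus & Dzindzalieta (2015) bound the tail of every normalized Rademacher sum by a constant multiple of the Gaussian tail. Relative error theorems by exponential tilting go back to Cramér (see Petrov, 1975), and Butzek et al. (2023) prove such theorems for Rademacher functionals with a Gaussian reference. In physics, Parisi & Potters (1995) compare deterministic and random orthogonal couplings through high-temperature expansions.

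**Borrowed techniques.** Controlling the $\ell_4$ norm across rounds by Hausdorff–Young and Talagrand's inequality is an idea of Ailon & Liberty (2009). Subspace indicators are the familiar extremizers of the uncertainty principle (Donoho & Stark, 1989). Reducing a rare event to a small net of directions is in the spirit of Chatterjee & Dembo (2016).

## 3 METHOD

**Setting.** Let $d=2^m$, index coordinates by $\mathbb F_2^m$, and put $H_{ij}=d^{-1/2}(-1)^{i\cdot j}$. For a unit vector $x=x^{(0)}$ let $x^{(r)}=HD_rx^{(r-1)}$, where the $D_r$ are independent uniform sign diagonals. Write $Z_R(x)=\sqrt d\,x^{(R)}_i$, whose law does not depend on $i$. Let $Y$ be $\sqrt d$ times a coordinate of a uniform unit vector. We study
$$\mathcal E_R(t)=\sup_{\|x\|_2=1}\ \sup_{0\le s\le t}\left|\frac{\mathbb P(Z_R(x)>s)}{\mathbb P(Y>s)}-1\right|.$$
Conditioning on $D_1$ shows that $\mathcal E_{R+1}\le\mathcal E_R$.

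**Tilting.** Given $w=x^{(R-1)}$, the moment generating function of $Z_R$ is $\prod_i\cosh(\lambda w_i)$. For $\lambda\approx t$, its logarithm fluctuates on the scale $t^4/d^{3/2}$, driven by $\|w\|_4^4$. We show that the ratio of tails equals the ratio of moment generating functions up to a small error. Lattice effects are controlled by a packing argument: sign vectors that resonate at a given frequency form a code of large minimum distance.

**Rare vectors.** Exceptional $w$ could still dominate the expectation. A concentration inequality for convex functions excludes this when $t^4/d^{3/2}$ is small. For larger values we bound the probability that a concentrated vector survives many rounds.

## 4 THEORY

Below, $c,C>0$ are absolute constants, $\asymp$ means equality up to such constants, and logarithms are natural. For fixed $R$, and with $d\to\infty$ through one parity of $m$, define
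$$\kappa_R=\sup\{\kappa>0:\ \mathcal E_R(\kappa^{1/4}d^{3/8})\to0\}.$$
Put $\omega=1$ for even $m$ and $\omega=3/(2\sqrt2)<1.061$ for odd $m$.

**Theorem 4.1 (How far each round reaches).** *Parts (a) and (b) hold for all $d\ge C$.*

*(a) Two rounds. For $2\le t\le d^{1/4}$,*
$$\mathcal E_2(t)\asymp \frac t{\sqrt d}+\frac{t^4}d.$$

*(b) Three rounds. For $2\le t\le c\,d^{3/8}$,*
$$\mathcal E_3(t)\asymp\frac td+\frac{t^8}{d^3}.$$
*The upper bound holds for every $R\ge3$.*

*(c) More rounds. For every fixed $R\ge4$,*
$$cR\le\kappa_R\le6\omega(R-1)\log2,$$
*and $\mathcal E_R(\kappa^{1/4}d^{3/8})\to\infty$ whenever $\kappa$ exceeds the upper bound. Moreover $\liminf_{R\to\infty}\kappa_R/R\ge6\log2$. In particular, along powers of four,*
$$\lim_{R\to\infty}\kappa_R/R=6\log2.$$

**Corollary 4.2 (Non-uniform Gaussian approximation).** *Let $\Phi$ be the standard normal distribution function. For every $d=2^m$, $R\ge3$, unit vector $x$ and real $t$,*
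$$|\mathbb P(Z_R(x)\le t)-\Phi(t)|\le\frac Cd(1+|t|)^3e^{-t^2/2}.$$

HybridQuant's lower bound $3/(8(d+1))$ for a spike shows that the order $1/d$ is optimal at $R=3$.

**Consequences for a static code.** A scalar cell $(t,t+h]$ of fixed width carries at least a constant fraction of $\mathbb P(Y>t)$, by log-concavity. After three rounds, its ideal code length under the spherical model is therefore correct to $o(1)$ bits for every input, down to probabilities $\exp(-o(d^{3/4}))$. With two rounds the corresponding guarantee stops at $\exp(-o(d^{1/2}))$. For large $R$, doubling the range of $t$ takes about sixteen times as many rounds.

## 5 LIMITATIONS AND CONCLUSION

**Limitations.** The absolute constants are not explicit, so we make no numerical claim at $d=128$, and we report no experiments. The results concern one coordinate, with probability taken over all sign diagonals. We do not determine $\kappa_R$ for an individual $R$. For odd $m$, our large-$R$ bounds on the critical $t$ differ by about 1.5%. When $R$ grows with $d$, Proposition F.1 gives an obstruction that we do not match.

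**Conclusion.** Three rounds are the fewest that reproduce the tails of a uniform rotation up to exponent $3/8$, and no fixed number of rounds goes beyond that exponent.

## A OVERVIEW OF THE APPENDIX

Appendices B and C describe the intermediate vectors. Appendix D controls the moment generating function, and Appendix E converts this control into tail probabilities. Appendix F proves the results of Section 4.

**Notation.** We take $d$ large in terms of all fixed parameters and put $\ell=\log d$. A quantity is *negligible* if it is $O(d^{-J})$ for every $J$, uniformly in the input. For a unit vector $v$ put $A(v)=d\|v\|_4^4\in[1,d]$. We write
$$v=x^{(R-2)},\qquad \xi_j=\varepsilon_jv_j,\qquad w=H\xi=x^{(R-1)},\qquad y=\sqrt d\,w,$$
where $\varepsilon$ is a uniform sign vector. Unless stated otherwise, $A=A(v)$. The symbols $\mathbb E_v,\mathbb P_v$ denote conditioning on $v$, and $\mathcal G=\{\|y\|_\infty\le\ell\}$.

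In the *uniform case*, marked by a subscript $*$, the input is uniform on the sphere and independent of the signs. Then $Z_R$ has the law of $Y$, and the law of $(v,w)$ does not depend on $R$. Any bound on an expectation that holds for all inputs also holds in this case.

**Cited tools.** For (T1)–(T3) see Boucheron et al. (2013); (T2) is in their Chapter 8.

- **(T1) Talagrand.** If $g$ is convex and $L$-Lipschitz, then $\mathbb P(g(\varepsilon)>\mathbb Eg+s)\le Ce^{-cs^2/L^2}$ for $s\ge0$.
- **(T2) Marton.** If $g(a)-g(b)\le\sum_jc_j(a)\mathbf 1_{a_j\ne b_j}$ on the cube, then $\log\mathbb Ee^{\mathbb Eg-g}\le\frac12\mathbb E\sum_jc_j^2$. For smooth convex $g$ we may take $c_j=2|\partial_jg|$, which gives the bound $2\mathbb E\|\nabla g\|_2^2$.
- **(T3) Bonami.** A polynomial $g(\varepsilon)$ of degree at most $k$ satisfies $\|g\|_{L^p}\le(p-1)^{k/2}\|g\|_{L^2}$ for $p\ge2$.
- **(T4) Homogeneous sums** (Nourdin et al., 2010). Consider sums $\sum k(a,b,c,e)\varepsilon_a\varepsilon_b\varepsilon_c\varepsilon_e$ with symmetric kernels vanishing on diagonals, and with variances tending to $\sigma^2>0$. If the contractions $k\otimes_sk$ over $s=1,2,3$ indices tend to zero in $\ell_2$, the sums converge in law to $N(0,\sigma^2)$.
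- **(T5) Maurey** (Pisier, 1981). A point in the convex hull of Euclidean vectors of norm at most $b$ is within $b/\sqrt k$ of an average of $k$ of them, with repetition allowed.
- **(T6) Esseen** (Petrov, 1975, Chapter V). Let $F_1$ be bounded and nondecreasing, and let $F_2$ be $L$-Lipschitz and of bounded variation. If $h=F_2-F_1$ is integrable and $\hat h(u)=\int e^{ius}h(s)\,ds$, then $\|h\|_\infty\le C\int_{-T}^T|\hat h|+CL/T$.
- **(T7) Schmidt (2019).** There are functions $g_n:\mathbb F_2^n\to\{\pm1\}$ with $\max_i|\sum_jg_n(j)(-1)^{i\cdot j}|=(1+o(1))2^{n/2}$.

## B FLATNESS AND POWER SUMS

**Lemma B.1 (Flatness).** *Let $r\ge1$ and $A_r=A(x^{(r)})$.*

*(i) Given $x^{(r-1)}$, we have $\mathbb P(\sqrt d\|x^{(r)}\|_\infty>s)\le2de^{-s^2/2}$, $\mathbb EA_r\le3$ and $\mathbb Ee^{A_r/4}\le C$.*

*(ii) If $r\ge2$ and $p\ge1$, then $\|A_r\|_{L^p}\le C(1+p^3/d)$.*

*Proof.* (i) Each $g_j=\sqrt d\,x_j^{(r)}$ is a Rademacher sum of variance one. Hoeffding's inequality and $\mathbb Eg_j^4\le3$ give the first two claims. Jensen's inequality with weights $g_j^2/d$ gives $e^{A_r/4}\le d^{-1}\sum_jg_j^2e^{g_j^2/4}$, and the right side has bounded mean.

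(ii) Fix $a=x^{(r-1)}$. Interpolation gives $\|H\|_{4/3\to4}\le d^{-1/4}$. By Hölder's inequality, $A_r^{1/4}=d^{1/4}\|H\operatorname{diag}(a)\varepsilon\|_4$ is then a convex $\|a\|_4$-Lipschitz function of $\varepsilon$. By (T1), $\mathbb E[A_r^p\mid a]^{1/p}\le C(1+p^2A_{r-1}/d)$. Finally $\|A_{r-1}\|_{L^p}\le Cp$ by (i). □

Thus $\mathbb P_v(\mathcal G^c)$ is negligible, and so is $\mathbb P(A>\ell^2)$ when $R\ge3$. Taking $p=d^{1/3}$ shows that $\mathbb P_*(A>C_0)$ is negligible for an absolute constant $C_0\ge1$.

For $k=4,6,8$ and a standard normal $G$, put $S_k=d^{-1/2}\sum_i(y_i^k-\mathbb EG^k)$. Also put
$$\pi_j=v_j^2,\qquad\hat\pi(h)=\sum_j(-1)^{h\cdot j}\pi_j,\qquad\Gamma(v)=\sum_{h\ne0}\hat\pi(h)^4.$$
Parseval's identity gives $\sum_h\hat\pi(h)^2=d\|\pi\|_2^2=A$, so $\Gamma\le A$.

**Lemma B.2 (Power sums).** *(i) Given $v$, we have $\|S_k\|_{L^p}\le C_p\sqrt A$, and*
$$\mathbb E_vS_4=-2A/\sqrt d,\qquad\mathbb E_vS_4^2=24(1+\Gamma(v))+O(A^2/d).$$
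*(ii) If $R\ge4$, then $S_4$ converges in law to $N(0,24)$ along every sequence of inputs. The same holds in the uniform case.*

*Proof.* (i) The pair $(y_i,y_l)$ has correlation $\hat\pi(i+l)$. Its joint cumulants of orders $3$ to $16$ are $O(\|v\|_4^4)=O(A/d)$, the odd ones being zero. For a standard Gaussian pair and even $k$, the covariance of the $k$-th powers is an even polynomial in the correlation that vanishes at zero. Hence
$$|\mathbb E_v(y_i^k-\mathbb EG^k)(y_l^k-\mathbb EG^k)|\le C\big(\hat\pi(i+l)^2+A/d\big).$$
Summing gives $\mathbb E_vS_k^2\le CA$, and (T3) gives the higher moments.

Next, $\sum_iy_i^4=d\sum_{a+b+c+e=0}\xi_a\xi_b\xi_c\xi_e$. A quadruple with zero sum either splits into equal pairs or has distinct entries. The paired quadruples contribute $3-2A/d$ to the last sum, so
$$S_4=-\frac{2A}{\sqrt d}+Q,\qquad Q=\sqrt d\sum_{\substack{a+b+c+e=0\\ \text{distinct}}}\xi_a\xi_b\xi_c\xi_e.$$
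Here $\mathbb E_vQ=0$ and $\mathbb E_vQ^2=24d\sum\pi_a\pi_b\pi_c\pi_e$, over the same quadruples. Including the paired ones adds $O(A^2/d^2)$ to this sum and turns it into $d^{-1}\sum_h\hat\pi(h)^4$.

(ii) Write $v=H\xi'$, where $\xi'=D_{R-2}x^{(R-3)}$, and put $\pi'_j=(\xi'_j)^2$. For $h\ne0$, $\hat\pi(h)=\sum_a\xi'_a\xi'_{a+h}$. Given $x^{(R-3)}$, this is a Rademacher sum over disjoint pairs, with variance $2(\pi'*\pi')(h)$. Therefore
$$\mathbb E\Gamma(v)\le12\,\mathbb E\|\pi'*\pi'\|_2^2\le12\,\mathbb E\|\pi'\|_2^2\le36/d.\tag{1}$$
With probability $1-o(1)$ we thus have $\Gamma(v)\le d^{-1/2}$ and $\|v\|_\infty\le\ell/\sqrt d$. Along any sequence of such $v$, we have $A\le\ell^2$ and $\mathbb E_vQ^2\to24$, and the kernel of $Q$ is bounded by $\ell^4d^{-3/2}$. Its $s$-th contraction has at most $d^{7-2s}$ nonzero entries, each of size at most $\ell^8d^{s-4}$. The squared norm is at most $\ell^{16}/d$, so (T4) applies. □

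## C HOW LONG A CONCENTRATED VECTOR SURVIVES

**Proposition C.1 (One bit per coordinate per round).** *For every $\nu\in(0,1)$ there is $r_0$ such that, for fixed $r\ge r_0$, all large $d$ and all unit $x$,*
$$\mathbb P\big(A(x^{(r)})>r^{-5}\sqrt d\big)\le2^{-(1-\nu)r\sqrt d}.$$

*Proof.* Put $\alpha=\nu/9$. Choose $B\ge1$ with $1+e^{-B}\le2^\alpha$, and put $\gamma=\alpha^2/(36B)$. Take $r$ large in terms of these, put $\sigma=\gamma r^{-4}/4$, and take $\eta>0$ small in terms of $r$ and $\sigma$.

Let $L_k=\{j:|x_j^{(k)}|\ge\eta d^{-1/4}\}$, so that $|L_k|\le\bar n:=\sqrt d/\eta^2$. Let $b^{(k)}$ be the restriction of $x^{(k)}$ to $L_k$, and put $a_k=\|b^{(k)}\|_2$. Let $n_k$ be the least number of coordinates that carry a fraction $1-\alpha^2$ of $a_k^2$, with $n_k=0$ if $a_k=0$.

*Step 1: small coordinates contribute little to large ones.* Given $x^{(k)}$, the quantity
$$\max_{|T|\le\bar n}\big\|\big(HD_{k+1}(x^{(k)}-b^{(k)})\big)_T\big\|_2$$
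is a convex $\eta d^{-1/4}$-Lipschitz function of the signs. Its mean is at most $\sqrt{2\bar n\log(2d)/d}=o(1)$. By (T1) and the choice of $\eta$, it exceeds $\sigma$ with probability at most $e^{-r\sqrt d}$. Together with Lemma B.1, this shows that outside an event of probability $(r+2d)e^{-r\sqrt d}$,
$$\|b^{(k+1)}-(HD_{k+1}b^{(k)})_{L_{k+1}}\|_2\le\sigma\quad(0\le k<r),\qquad\|x^{(r)}\|_\infty^2\le\frac{2r}{\sqrt d}.\tag{2}$$

*Step 2: survival needs about $\sqrt d$ coordinates per round.* Assume (2) and $A(x^{(r)})>r^{-5}\sqrt d$. Since $A(x^{(r)})\le(\eta^2+2ra_r^2)\sqrt d$, taking $\eta^2\le r^{-5}/2$ gives $a_r\ge r^{-3}/2$. By (2), $a_{k+1}\le a_k+\sigma$. Hence $a_k\ge r^{-3}/4$ and $\sigma\le\gamma a_k/r$ for every $k\le r$.

Call $k<r$ *tight* if $a_{k+1}\ge(1-\gamma)a_k$. Each ratio $a_{k+1}/a_k$ is at most $1+1/r$, and their product is at least $r^{-3}/2$. So at most $C\gamma^{-1}\log r\le\alpha r$ indices are not tight.

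An $n'\times n$ submatrix of $H$ has norm at most $\sqrt{nn'/d}$. For tight $k$, restricting (2) to the $n_{k+1}$ largest coordinates therefore gives
$$(1-\alpha)(1-\gamma)a_k\le\sigma+\alpha a_k+\sqrt{n_kn_{k+1}/d}\;a_k.$$
It follows that $n_k+n_{k+1}\ge2\sqrt{n_kn_{k+1}}\ge2(1-4\alpha)\sqrt d$. Among the pairs $(0,1),(2,3),\dots$, at least $\lfloor r/2\rfloor-\alpha r$ consist of two tight indices. For $r\ge1/\alpha$ we obtain
$$\sum_{k\text{ tight}}n_k\ge(1-7\alpha)r\sqrt d.\tag{3}$$

*Step 3: a tight round prescribes almost all of these signs.* Let $\mathcal B_k$ be the event that $a_k>0$ and $\|(HD_{k+1}b^{(k)})_T\|_2\ge(1-2\gamma)a_k$ for some $|T|\le\bar n$. In the situation of Step 2, $\mathcal B_k$ holds for every tight $k$. We claim that
$$\mathbb P(\mathcal B_k\mid D_1,\dots,D_k)\le d^{O(1)}2^{-(1-\alpha)n_k},\tag{4}$$
where the exponent $O(1)$ depends only on the fixed parameters.

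Put $b=b^{(k)}/a_k$. On $\mathcal B_k$ there is a unit vector $g$ with at most $\bar n$ nonzero entries such that $\langle(Hg)_{L_k},D_{k+1}b\rangle\ge1-2\gamma$. Both vectors in this inner product have norm at most one, so they are within $2\sqrt\gamma$ of each other.

Since $\|g\|_1\le\sqrt{\bar n}$, the vector $(Hg)_{L_k}$ lies in the convex hull of the $2d$ vectors $\pm\sqrt{\bar n}(He_j)_{L_k}$. These have norm at most $\bar n/\sqrt d=\eta^{-2}$. By (T5), $D_{k+1}b$ is within $3\sqrt\gamma$ of one of at most $(2d)^{\lceil\eta^{-4}/\gamma\rceil}$ vectors determined by $x^{(k)}$.

Fix one of these vectors, and give its zero entries a positive sign. Its signs disagree with those of $D_{k+1}b$ independently on $L_k$, each with probability $\frac12$. Let $p_1\ge p_2\ge\cdots$ be the nonzero values $b_j^2$, and put $n=n_k$. Distance at most $3\sqrt\gamma$ forces the disagreements to have total weight at most $9\gamma$. By Chernoff's bound, this has probability at most
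$$e^{9\gamma B/p_n}\prod_j\frac{1+e^{-Bp_j/p_n}}2.$$
Each factor with $j<n$ is at most $2^{-(1-\alpha)}$. Each factor with $j\ge n$ is at most $e^{-p_j/(4p_n)}$. Minimality of $n$ gives $\sum_{j\ge n}p_j>\alpha^2=36\gamma B$, so the latter factors cancel the prefactor. A union bound proves (4).

*Step 4: combining the rounds.* By (4), the conditional mean of $2^{(1-\alpha)n_k\mathbf 1_{\mathcal B_k}}$ is at most $d^{O(1)}$. Since $r$ is fixed, the product over $k<r$ also has mean $d^{O(1)}$. By (3) and Markov's inequality, the probability in the proposition is at most
$$(r+2d)e^{-r\sqrt d}+d^{O(1)}2^{-(1-8\alpha)r\sqrt d}.$$
This proves the claim, because $\nu=9\alpha$. □

## D THE EXPONENTIAL WEIGHT

Fix $\Theta>0$. For $\lambda\ge1$ put
$$\theta=\lambda^4d^{-3/2},\qquad\delta=\lambda/d+\lambda^6d^{-5/2},$$
and assume $\theta\le\Theta$. Comparing powers, with the weighted AM–GM inequality for the last claim, gives
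$$\lambda^4/d^2\le\delta,\qquad\theta^2/\lambda\le\delta,\qquad\delta\le2\lambda/d+d^{-1/10}\theta^2.\tag{5}$$
Define
$$K(z)=\frac{z^2}2-\frac{z^4}{4d}+\frac{z^6}{3d^2}-\frac{17z^8}{24d^3},\qquad V=e^{-K(\lambda)}\prod_i\cosh(\lambda w_i).$$

**Lemma D.1 (Size of the weight).** *Always $V\le e^{\theta\sqrt d/6}$. For $1\le q\le2$ and an absolute $C$,*
$$\mathbb E_vV^q\le C\exp\big(C\theta^2(1+\theta)A\big).$$

*Proof.* For $s\ge0$ we have $s-s^3/3\le\tanh s\le s-s^3/3+2s^5/15$. Thus the convex function $g(s)=s^2/2-\log\cosh s$ satisfies, for all real $s$,
$$s^4/12-s^6/45\le g(s)\le s^4/12,\qquad|g'(s)-s^3/3|\le|s|^5.$$
Concavity of $\log\cosh\sqrt s$ gives $\prod_i\cosh(\lambda w_i)\le\cosh(\lambda/\sqrt d)^d$. The lower bound on $g$ then gives $\log V\le\lambda^4/(6d)$ for large $d$, which is the first claim.

Put $X=\sum_ig(\lambda w_i)$. This is a convex function of $\varepsilon$, and $\log V=\lambda^2/2-K(\lambda)-X$. Since $\mathbb E_vy_i^4=3-2A/d$ and $\mathbb E_vy_i^6\le15$,
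$$\mathbb E_v\log V\le\frac{\theta A}{6\sqrt d}+\frac{17\theta^2}{24}\le1+\theta^2A.$$
We next bound the gradient $\partial_jX=\lambda v_j(Hg'(\lambda w))_j$, where functions act coordinatewise. For the cubic part of $g'$,
$$d\,(Hw^3)_j=\sum_{a+b+c=j}\xi_a\xi_b\xi_c=(3-2\pi_j)\xi_j+\sum_{\substack{a+b+c=j\\ \text{distinct}}}\xi_a\xi_b\xi_c.$$
The second moment is at most $9\pi_j+6(\pi*\pi*\pi)(j)$. Multiplying by $\pi_j$ and summing gives $9\|\pi\|_2^2+6\|\pi*\pi\|_2^2\le15A/d$. So the cubic part contributes $O(\lambda^8A/d^3)=O(\theta^2A)$ to $\mathbb E_v\|\nabla X\|_2^2$. The remainder contributes at most
$$C\lambda^{12}\|v\|_\infty^2\,\mathbb E_v\sum_iw_i^{10}\le C\lambda^{12}d^{-4}\sqrt{A/d}=C\theta^3\sqrt A.$$
Apply (T2) to $qX$. □

Call $(R,\Theta)$ *admissible* if $R\ge3$ and, for some $q\in(1,2]$, $\mathbb EV^q$ is bounded uniformly over inputs, over $\theta\le\Theta$ and over large $d$.

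**Proposition D.2 (Rare vectors do not dominate).**

*(i) For an absolute $\theta_0>0$, the pair $(R,\theta_0)$ is admissible with $q=2$ for every $R\ge3$.*

*(ii) For every $\nu\in(0,1)$ and all large fixed $R$, the pair $(R,\,6(1-\nu)R\log2)$ is admissible.*

*Consequently, in the uniform case some moment $\mathbb E_*V^q$ with $q>1$ is bounded, whatever $\Theta$ is.*

*Proof.* Part (i) follows from Lemmas D.1 and B.1(i).

For (ii), put $r=R-2$ and $q=1+\nu/2$. Lemma D.1 gives $\mathbb E_vV^q\le Ce^{BA}$ with $B=CR^3$. Let $C_1\le a\le r^{-5}\sqrt d$ and $p=2Ba$. If $C_1$ and $R$ are large, Lemma B.1(ii) gives
$$\|A\|_{L^p}\le C+CR^9r^{-10}a\le a/e.$$
Hence $\mathbb P(A\ge a)\le e^{-2Ba}$, and the event $A\le r^{-5}\sqrt d$ contributes a bounded amount to $\mathbb EV^q$.

On the complementary event we use $V^q\le2^{(1-\nu/2)R\sqrt d}$, from Lemma D.1. Proposition C.1 bounds the probability of that event by $2^{-(1-\nu/4)r\sqrt d}$. The product is at most one for large $R$. □

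In the next lemma and in Proposition E.4, constants may depend on $\Theta$, on the order of a moment, and on the admissibility bounds.

**Lemma D.3 (Expansion).** *Let $z=\lambda+iu$ with $|u|\le\ell$, and put $U=(1+|u|)^{10}$. Define $\Delta(z)=\sum_j\log\cosh(zw_j)-K(z)$ on $\mathcal G$, and $\Delta(z)=0$ elsewhere. Given $v$,*
$$\Big\|\Delta(z)+\frac{z^4S_4}{12d^{3/2}}\Big\|_{L^p}\le CU\sqrt A\,\lambda^6d^{-5/2}.\tag{6}$$
*Consequently,*
$$|\mathbb E_v\Delta(z)|\le CUA\delta,\quad\|\Delta(z)\|_{L^p}\le CU\sqrt A\,\theta,\quad\|\Delta(z)-\Delta(\lambda)\|_{L^p}\le CU\sqrt A\,(\theta/\lambda+\delta).$$

*Proof.* On $\mathcal G$ all $|zw_j|\le1$, and Taylor's formula gives
$$\Delta(z)=-\frac{z^4S_4}{12d^{3/2}}+\frac{z^6S_6}{45d^{5/2}}-\frac{17z^8S_8}{2520d^{7/2}}+O\Big(\frac{|z|^{10}}{d^5}\sum_jy_j^{10}\Big).$$
Use Lemma B.2(i), $|z|\le\lambda(1+|u|)$ and $\lambda^{10}d^{-4}=\theta\lambda^6d^{-5/2}$. The contribution of $\mathcal G^c$ is negligible. This proves (6). The other bounds follow from (5), (6) and Lemma B.2(i). □

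## E FROM WEIGHTS TO TAIL PROBABILITIES

The density $f$ of $Y$ is proportional to $(1-s^2/d)_+^{(d-3)/2}$, and $f(0)\asymp1$. Given $0\le t=o(\sqrt d)$, put
$$\bar t=\max(t,2),\qquad\lambda=-(\log f)'(\bar t)=\frac{(d-3)\bar t}{d-\bar t^2},\qquad F=e^{\lambda\bar t}f(\bar t),\qquad M_*(z)=\mathbb Ee^{zY}.$$
Then $\lambda=(1+o(1))\bar t$, and $F$ is the maximum of $e^{\lambda s}f(s)$.

**Lemma E.1 (The sphere).** *We have $M_*(\lambda)\le CF$ and $e^{\lambda t}\mathbb P(Y>t)\ge cF/\lambda$.*

*Proof.* The first bound follows from $(\log f)''\le-\frac12$. For the second, use $(\log f)'\ge-2\lambda$ on $[\bar t,\bar t+1/\lambda]$ and $\lambda(\bar t-t)\le C$. □

**Lemma E.2 (Smoothing with relative error).** *Let $Z$ be bounded, with $M(z)=\mathbb Ee^{zZ}$. For $\rho\ge0$ and $T\ge C\lambda$,*
$$\left|\frac{\mathbb P(Z>t)}{\mathbb P(Y>t)}-\rho\right|\le\frac CF\int_{-T}^T|M(\lambda+iu)-\rho M_*(\lambda+iu)|\,du+\frac{C\rho\lambda}T.$$
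*Also $\mathbb P(Z>t)/\mathbb P(Y>t)\le C\lambda M(\lambda)/F$.*

*Proof.* Put $h(s)=e^{\lambda s}(\mathbb P(Z>s)-\rho\mathbb P(Y>s))$. By Fubini's theorem, $\hat h(u)=(M(z)-\rho M_*(z))/z$ at $z=\lambda+iu$. Let $F_1(s)=\mathbb E[e^{\lambda Z};Z\le s]$ and $F_2=F_1+h$. The terms containing the law of $Z$ cancel, so $F_2$ is absolutely continuous with derivative $\lambda h(s)+\rho e^{\lambda s}f(s)$. By (T6),
$$\|h\|_\infty\le C\int_{-T}^T|\hat h|+\frac CT\big(\lambda\|h\|_\infty+\rho F\big).$$
Absorb the term with $\|h\|_\infty$ into the left side, use $|z|\ge\lambda$, and divide by the lower bound of Lemma E.1. The last claim follows from Markov's inequality and the same lower bound. □

We will use the identity $|\cosh(a+ib)|^2=\cosh^2a-\sin^2b$. On $\mathcal G$, when $\theta\le\Theta$, it gives for every real $u$
$$\prod_j|\cosh((\lambda+iu)w_j)|\le\exp\Big(-\frac15\sum_j\sin^2(uw_j)\Big)\prod_j\cosh(\lambda w_j).\tag{7}$$

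**Lemma E.3 (Resonant signs form a code).** *For every integer $J\ge1$ there is $c_J>0$ such that, if $A\le\ell^2$ and $\ell\le|u|\le c_Jd/\sqrt A$, then*
$$\mathbb P_v\Big(\sum_j\sin^2(uw_j)\le\ell^2/2\Big)\le d^{-J}.$$

*Proof.* Call $\varepsilon$ *resonant* if this event occurs. Since $\sin^2s>s^2/2$ for $0<|s|\le1$, no point of $\mathcal G$ is resonant when $|u|\le\sqrt d/\ell$. So assume $|u|>\sqrt d/\ell$.

The coordinates with $1/(4d)\le v_j^2\le2A/d$ carry squared mass at least $\frac14$, so there are at least $d/(8A)$ of them. From them form $n\ge d/(200\ell^6)$ disjoint blocks of size $b=\lceil16\ell^2d/u^2\rceil$. Put $k=J+1$. Flipping all signs in between $1$ and $2k$ blocks changes $uw$ by a vector $e$ with
$$\|e\|_2^2\ge\frac{u^2b}d\ge16\ell^2,\qquad\|e\|_\infty\le\frac{6kb|u|\sqrt A}d\le6k\Big(c_J+\frac{16\ell^4}{\sqrt d}\Big)\le1,$$
provided $c_J$ is small. Thus $\|\sin e\|_2\ge2\sqrt2\,\ell$. If both sign vectors were resonant, the inequality $|\sin(s-s')|\le|\sin s|+|\sin s'|$ would give $\|\sin e\|_2\le\sqrt2\,\ell$.

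Each orbit of the group of block flips is a copy of $\{0,1\}^n$. Within it, the resonant vectors form a code of minimum distance greater than $2k$. Their Hamming balls of radius $k$ are disjoint, so their density is at most $1/\binom nk\le d^{-J}$. □

**Proposition E.4 (Tail ratio).** *If $(R,\Theta)$ is admissible, then uniformly over inputs and over $t\ge0$ with $\theta\le\Theta$,*
$$\frac{\mathbb P(Z_R(x)>t)}{\mathbb P(Y>t)}=\frac{\mathbb EV}{\mathbb E_*V}+O(\delta).$$

*Proof.* Choose $q>1$ that works both for $(R,\Theta)$ and in the uniform case. Put
$$M_v(z)=\mathbb E_v\prod_j\cosh(zw_j),\qquad\mu_v=\mathbb E_vV,\qquad\mu_*=\mathbb E_*V,\qquad N_v=1+(\mathbb E_vV^q)^{1/q}.$$
On $\mathcal G$ we have $V=e^{\Delta(\lambda)}$, and $\Delta(\lambda)$ is bounded in $L^2$ in the uniform case. Hence $\mu_*\ge c$, and $e^{K(\lambda)}=M_*(\lambda)/\mu_*\le CF$. Fix $v$ with $A\le\ell^2$, and write $z=\lambda+iu$.

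*Low frequencies.* Let $|u|\le\ell$, $a=\Delta(z)$ and $b=\Delta(\lambda)$. Since $K''=1+o(1)$ in this region, $|e^{K(z)}|\le e^{K(\lambda)-u^2/4}$. With (7), this gives on $\mathcal G$
$$|e^{K(z)}|\max(1,|e^a|,e^b)\le e^{K(\lambda)-u^2/10}(1+V).$$
Moreover,
$$|e^a-e^b-(a-b)|\le|a-b|\,(|a|+|b|)\max(1,|e^a|,e^b).$$
By Lemma D.3, $|\mathbb E_v(a-b)|\le CUA\delta$. By the same lemma and (5), every fixed $L^p$ norm of $|a-b|(|a|+|b|)$ is at most $CU^2A\delta$. Hölder's inequality, applied on $\mathcal G$ and on $\mathcal G^c$, yields
$$|M_v(z)-\mu_ve^{K(z)}|\le CFN_v\big(A\delta e^{-u^2/20}+d^{-3}\big).\tag{8}$$

*High frequencies.* Take $J$ large in terms of $q$. For $\ell\le|u|\le c_Jd/\sqrt A$, (7), Lemma E.3 and Hölder's inequality give
$$|M_v(z)|\le CFN_vd^{-3}.\tag{9}$$

*Comparison.* Average (8) and (9) over uniform $v$. The event $A>C_0$ contributes a negligible multiple of $F$, again by Hölder's inequality. So both bounds hold for $M_*$ and $\mu_*$, with $A$ replaced by $C_0$ and $N_v$ by a constant.

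Apply Lemma E.2 with $\rho=\mu_v/\mu_*\le CN_v$ and $T=c_Jd/\sqrt{C_0A}$. The terms containing $e^{K(z)}$ cancel, and we obtain
$$\left|\frac{\mathbb P_v(Z_R>t)}{\mathbb P(Y>t)}-\frac{\mu_v}{\mu_*}\right|\le CN_v\Big(A\delta+d^{-2}+\frac{\lambda\sqrt A}d\Big)\le CN_vA\delta.$$
Now average over $v=x^{(R-2)}$. Admissibility and Lemma B.1 give $\mathbb E[N_vA]\le C$. When $A>\ell^2$, the left side is at most $C\lambda\mu_v$ by the last claim of Lemma E.2, and $\mathbb E[V;A>\ell^2]$ is negligible. □

## F PROOFS OF THE MAIN RESULTS

### F.1 A lattice lower bound

For a spike, $Z_R\in d^{-(R-1)/2}\mathbb Z$. For $R\ge2$ and $t\ge2$, its tail is therefore constant on a subinterval of $[t-1,t]$ of length $\frac12d^{-(R-1)/2}$. On that interval, log-concavity gives $f(s)/\mathbb P(Y>s)\ge-(\log f)'(s)\ge t/4$. Comparing the tail ratios at the two endpoints yields
$$\mathcal E_R(t)\ge c\,t\,d^{-(R-1)/2}\qquad(2\le t\le\sqrt d/2).\tag{10}$$

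### F.2 Two rounds: Theorem 4.1(a)

Let $0\le t\le d^{1/4}$. Condition on $w=x^{(1)}$ in $\mathcal G$. In this subsection only, put $A=A(w)\le\ell^2$ and $M_w(z)=\prod_j\cosh(zw_j)$.

The coordinates with $w_j^2\le2A/d$ carry at least half of the squared mass. For $|u|\le\sqrt{d/(2A)}$ this gives $\sum_j\sin^2(uw_j)\ge u^2/4$, so $|M_w(\lambda+iu)|\le e^{\lambda^2/2-u^2/20}$ by (7). For $|u|\le\ell$ we also have $\log M_w(z)=z^2/2+O(|z|^4A/d)$. Use $|e^a-e^b|\le|a-b|\max(|e^a|,|e^b|)$ for $|u|\le\ell$, and the triangle inequality otherwise. This gives
$$|M_w(z)-e^{z^2/2}|\le\frac{CA\lambda^4}d\,e^{\lambda^2/2-u^2/40}\qquad\big(|u|\le\sqrt{d/(2A)}\big).$$
Averaging over uniform $w$ gives the same bound for $M_*$, with $C_0$ in place of $A$, up to a negligible multiple of $e^{\lambda^2/2}$. Also $e^{\lambda^2/2}\le CM_*(\lambda)\le CF$, by Jensen's inequality and $\log\cosh s\ge s^2/2-s^4/12$.

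Lemma E.2 with $\rho=1$ and $T=\sqrt{d/(2C_0A)}$ bounds the conditional relative error by $CA(\lambda^4/d+\lambda/\sqrt d)$. Outside $\mathcal G$ the conditional ratio is at most $C\lambda$. Averaging over $w$ proves the upper bound.

For the lower bound, let $\varphi$ be the normal density. For $|s|\le2d^{1/4}$ we have $\log(f/\varphi)(s)=-s^4/(4d)+O((1+s^2)/d)$, and $f\le C\varphi$ everywhere. Integration gives
$$\mathbb P(Y>t)=(1-\Phi(t))\,e^{-t^4/(4d)}\big(1+O((1+t)^2/d)\big)\qquad(0\le t\le d^{1/4}).\tag{11}$$
For a spike, $Z_2$ is a normalized sum of $d$ independent signs. In the same range, Cramér's theorem (Petrov, 1975, Chapter VIII) gives
$$\mathbb P(Z_2>t)=(1-\Phi(t))\,e^{-t^4/(12d)}\big(1+O((1+t)/\sqrt d)\big).$$
Hence $\mathcal E_2(t)\ge t^4/(6d)-Ct/\sqrt d$ for $t\ge2$. Combine this with (10). □

### F.3 Three rounds: Theorem 4.1(b) and Corollary 4.2

Let $R\ge3$ and $\theta\le\theta_0$, so that $\mathbb EV^2\le C$. Write $\Delta=\Delta(\lambda)$. On $\mathcal G$,
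$$|V-1-\Delta-\Delta^2/2|\le|\Delta|^3(1+V).$$
All fixed moments of $A$ are bounded. Lemmas D.3 and B.2(i) therefore give
$$\mathbb EV=1+\frac{\theta^2}{288}\mathbb ES_4^2+O(\theta^3+\delta)=1+\frac{\theta^2}{12}\big(1+\mathbb E\Gamma(v)\big)+O(\theta^3+\delta).$$
The same expansion holds in the uniform case, where $\mathbb E_*\Gamma\le36/d$ by (1). By Proposition E.4,
$$\frac{\mathbb P(Z_R(x)>t)}{\mathbb P(Y>t)}=1+\frac{\theta^2}{12}\,\mathbb E\Gamma(x^{(R-2)})+O(\theta^3+\delta).\tag{12}$$
We have $\mathbb E\Gamma\le\mathbb EA\le3$ and $\theta^2=\lambda^8/d^3$. So (5) gives the upper bound in (b).

For the lower bound take $x=(e_0+e_h)/\sqrt2$ with $h\ne0$. The squared coordinates of $x^{(1)}$ are uniform on a coset of $h^\perp$, so $\Gamma(x^{(1)})=1$. For $2\le t\le cd^{3/8}$ with $c$ small, (5) and (12) give $\mathcal E_3(t)\ge\theta^2/24-Ct/d$. Together with (10), this proves (b).

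For Corollary 4.2, symmetry and one-sided limits reduce the claim to upper tails at $t\ge0$. If $t\le d^{1/4}$ and $d$ is large, (b) and (11) give
$$|\mathbb P(Z_R>t)-(1-\Phi(t))|\le\frac{C(1+t)^4}d(1-\Phi(t)).$$
Every Rademacher sum of variance one has tail at most $C(1-\Phi(t))$ (Bentkus & Dzindzalieta, 2015). This gives the same inequality when $t>d^{1/4}$ or $d$ is bounded. Finally, $1-\Phi(t)\le Ce^{-t^2/2}/(1+t)$. □

### F.4 More rounds: Theorem 4.1(c)

*Lower bounds on $\kappa_R$.* Let $R\ge4$ and let $(R,\Theta)$ be admissible. Take any sequence of inputs and thresholds with $\theta\le\Theta$, and pass to a subsequence along which $\theta\to\theta_\infty$. By (6) and Lemma B.2(ii), $V$ converges in law to $\exp(-\theta_\infty\sqrt{24}\,G/12)$. Admissibility makes $V$ uniformly integrable, so $\mathbb EV\to e^{\theta_\infty^2/12}$.

The same argument gives the same limit for $\mathbb E_*V$. Since $\delta\to0$, Proposition E.4 shows that the tail ratio tends to one. Hence $\kappa_R\ge\Theta$. Proposition D.2 now gives $\kappa_R\ge\theta_0$ for all $R\ge4$, and $\liminf\kappa_R/R\ge6\log2$. These two bounds imply $\kappa_R\ge cR$.

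The remaining claims of (c) follow by taking $t^4=\kappa d^{3/2}$ in the next proposition.

**Proposition F.1 (The obstruction).** *Suppose $t/d^{1/3}\to\infty$ and $t/\sqrt d\to0$. Uniformly over $R\ge2$,*
$$\log(1+\mathcal E_R(t))\ge(1-o(1))\frac{t^4}{6d}-\omega(R-1)\sqrt d\,\log2.$$

*Proof.* Let $E\subset\mathbb F_2^m$ be a subspace of dimension $\lfloor m/2\rfloor$, and let $x$ be its normalized indicator. The matrix $H$ exchanges the normalized indicators of $E$ and $E^\perp$. Also $|E|\le|E^\perp|$ and $|E|+|E^\perp|=2\omega\sqrt d$.

In the first $R-2$ rounds, require all signs on the current support to be positive. In round $R-1$, require them to follow the function from (T7) on that support. This prescribes at most $\omega(R-1)\sqrt d$ signs. It produces a vector $w$ with $\|w\|_\infty\le(1+o(1))/\sqrt d$, so $A(w)=1+o(1)$.

Condition on this $w$ and put $\Lambda(\beta)=\sum_j\log\cosh(\beta w_j)$. Since $\beta-\beta^3A(w)/(3d)\le\Lambda'(\beta)\le\beta$, there is $\beta=(1+o(1))t$ with $\Lambda'(\beta)=t+2$. Under the law tilted by $e^{\beta Z_R}$, the mean is $t+2$ and the variance is at most one. So the interval $(t,t+4)$ has tilted probability at least $\frac34$. Using $\Lambda(\beta)\ge\beta^2/2-\beta^4A(w)/(12d)$, we get
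$$\mathbb P(Z_R>t\mid w)\ge\tfrac34e^{\Lambda(\beta)-\beta(t+4)}\ge\tfrac34\exp\Big(-\frac{(t+4)^2}2-(1+o(1))\frac{t^4}{12d}\Big).$$
On the other hand, $\mathbb P(Y>t)\le Cf(t)\le C\exp(-t^2/2-t^4/(4d))$. Divide the two bounds, multiply by the probability of the prescribed signs, and use $t=o(t^4/d)$. □
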